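# A Short Proof of the Two-Round EM Theorem for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta and Schulman showed that two rounds of EM, with a pruning step between them, recover the centers of well-separated spherical Gaussians in $\mathbb{R}^n$ almost as accurately as if the data were labeled. We give a short and complete proof. Probability is used only to estimate interpoint distances and to count points. An elementary identity then carries the distance estimates over to weighted averages, and this settles both the pruning and the second round.

## 1 Introduction

Dasgupta and Schulman (2000) analyzed the following way of learning a mixture of $k$ spherical Gaussians: start EM from more than $k$ random data points, run one round, prune to $k$ centers, and run one more round. If the true centers are sufficiently far apart, on the scale of $n^{1/4}$ standard deviations, the final estimates are as good as the sample means of the true clusters, up to an exponentially small term. An expanded treatment appeared in Dasgupta and Schulman (2007). Our comparisons and lemma numbers refer to the 2000 paper.

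The difficulty is that EM averages the data using weights which depend on that same data. The original argument overcomes this in four steps (its Lemmas 6–8):

- split space into the span of the initial centers and its orthogonal complement;
- round the fractional weights to binary ones;
- bound the averages of all large subsets of a Gaussian sample within the span;
- treat the complement by conditional independence.

Points from other clusters must then be accounted for, and the second round needs a further argument, which that paper omits. When Barbu, Wu, and Wu (2014) carried the theorem over to Bernoulli mixtures, they too used a rounding lemma and a bound on all large subsets (their Propositions 4 and 5). A subset bound also appears in the analysis of Lloyd's algorithm by Lu and Zhou (2016, Lemma 7.1).

We show that none of the four steps is needed. The theorem follows deterministically from the concentration of interpoint distances, together with a count of the points in each cluster. The reason is that the distances between data points determine the distances between all their weighted averages, however the weights were chosen. We never have to compare an estimate with a true center.

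The geometric picture is a known one. Hall, Marron, and Neeman (2005) observed that a high-dimensional sample resembles the vertex set of a regular simplex. Silva-Sánchez and Lederman (2025) showed that a point's contribution to its own centroid can stall Lloyd's algorithm, an effect which the pruning threshold will keep small here. The identity we use is classical, and underlies the distance geometry of Schoenberg (1935). From Dasgupta and Schulman we keep the initial estimates, the device of confining labels to a point's own cluster, and the counting and farthest-point arguments for pruning. Our contribution is to replace their analysis of weighted averages by one distance formula (Lemma 5), and to treat both rounds by one comparison (Lemma 3).

Other work on EM addresses different questions. Kwon and Caramanis (2020) prove convergence at separation of order $\sqrt{\log k}$, given a good starting point and fresh samples in each round. Zhang et al. (2026) study the separation needed by population gradient EM from a random start. We use neither result.

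## 2 High-dimensional Gaussians

We call $\sigma\sqrt n$ the *radius* of $N(\mu,\sigma^2I_n)$. Following Dasgupta (1999), a mixture of Gaussians $N(\mu_i,\sigma_i^2I_n)$ is *$c$-separated* if
$$\|\mu_i-\mu_j\|\ge c\max(\sigma_i,\sigma_j)\sqrt n\qquad\text{for all } i\ne j.$$

The only facts we quote are textbook tail bounds. If $G\sim N(0,\frac1nI_n)$, $d\in\mathbb{R}^n$ and $0<\gamma<1$, then (Wainwright, 2019, Chapter 2)
$$\mathbf P\big(|\|G\|^2-1|>\gamma\big)\le 2e^{-n\gamma^2/8},\qquad \mathbf P\big(|\langle d,G\rangle|>\gamma\|d\|\big)\le 2e^{-n\gamma^2/2}.$$
If $B$ is binomial with mean $b$, then each of the events $B>\frac54b$ and $B<\frac34b$ has probability at most $e^{-b/48}$ (Mitzenmacher and Upfal, 2005, Chapter 4).

We write $u=v\pm w$ for $|u-v|\le w$.

## 3 Two-round EM: the case of common covariance

Let $S$ consist of $m$ independent draws from a $c$-separated mixture $\sum_{i=1}^k w_iN(\mu_i,\sigma^2I_n)$, where $k\ge2$. The *cluster* $S_i$ is the set of points drawn from the $i^{th}$ Gaussian, and $w_{min}=\min_i w_i$.

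### 3.1 The EM algorithm

Both rounds begin with equal mixing weights and the same variance estimate $\sigma_0^2$. Such a round replaces each center-estimate $a$ by $a^+$, as follows.

**E step** Each $x\in S$ gives $a$ the fractional label
$$p_a(x)=\frac{\exp(-\|x-a\|^2/2\sigma_0^2)}{\sum_b\exp(-\|x-b\|^2/2\sigma_0^2)},$$
where $b$ runs over the current estimates.

**M step** Set
$$W_a=\sum_{x\in S}p_a(x),\qquad a^+=\frac1{W_a}\sum_{x\in S}p_a(x)\,x.$$
The new mixing weight is $W_a/m$. The updated variance plays no part in what follows.

### 3.2 The main issues

Measure lengths in radii. Points of one cluster are then at squared distance about $2$, and points of different clusters are at squared distance about $2+c^2$ or more. This margin makes the first E step nearly perfect.

We must show that a comparable margin is present in the second round. For small $c$ it is not enough to place each estimate within a fraction of $c$ of its true center. An error of that size could change the squared distance to a data point by order $c$, which swamps $c^2$. We therefore keep track of the weights that produce an estimate. If the estimate survives pruning then these weights are spread over many points, and nothing else about them will matter.

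### 3.3 The two-round algorithm

This is the algorithm of Dasgupta and Schulman, unchanged.

**Initialization** Choose $l$ distinct data points uniformly at random as center-estimates. We call them *seeds*. Set $\sigma_0^2=\frac1{2n}\min_{a\neq b}\|a-b\|^2$, the minimum being over pairs of seeds.

**EM** Run one round.

**Pruning** Discard the estimates of mixing weight less than $w_T=\frac1{2l}+\frac2m$. Select any survivor. Then repeatedly select the survivor farthest from the set already selected, until there are $k$.

**EM** Run one round from these $k$ estimates, with equal weights and variance $\sigma_0^2$. Call the results $\mu_1^{\langle2\rangle},\dots,\mu_k^{\langle2\rangle}$.

### 3.4 The main result

**Theorem 1** *Define*
$$\alpha=\frac12-\frac{\ln(30\max(1,c^{-2}))}{\ln n},\qquad \beta=\frac{c^2n}{512\ln m}.$$
*Suppose $\alpha>0$ and $m\ge\max(4l^2,2^{18}c^{-4})$. With probability at least*
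$$1-m^2e^{-n^{2\alpha}/256}-ke^{-lw_{min}/144}-m^{-(\beta-1)},$$
*the final estimates can be numbered so that, for every $i$,*
$$\|\mu_i^{\langle2\rangle}-\mathrm{mean}(S_i)\|\le\sigma e^{-c^2n/10}.$$
*In particular, $\|\mu_i^{\langle2\rangle}-\mu_i\|\le\|\mathrm{mean}(S_i)-\mu_i\|+\sigma e^{-c^2n/10}$.*

This is Theorem 1 of Dasgupta and Schulman, with explicit constants in place of each $\Omega(\cdot)$. Their further hypothesis $\min(n,c^2n)\ge18+8\ln n$ is not needed. We display the unit of length $\sigma$, which their statement suppresses and their Section 8 mentions.

The proof occupies Sections 4–7.

## 4 Initialization

The algorithm commutes with scaling, so assume $\sigma\sqrt n=1$. Put
$$c_{ij}=\|\mu_i-\mu_j\|,\qquad T_{ij}=2+c_{ij}^2,\qquad \epsilon=\frac{\min(1,c^2)}{60},\qquad\delta=\frac{e^{-c^2n/10}}{\sqrt n}.$$
Thus $c_{ii}=0$, $c_{ij}\ge c$ for $i\neq j$, and $\delta$ is the error allowed by the theorem.

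The hypothesis $\alpha>0$ says that $n^\alpha=2\epsilon\sqrt n>1$. It follows that
$$c\sqrt n>30,\qquad c^2\sqrt n>30,\qquad \delta<2\epsilon e^{-90}<\epsilon/6. \tag{1}$$
We may assume that each of the three failure terms is less than one, since otherwise there is nothing to prove. This gives
$$e^{-n^{2\alpha}/256}<\tfrac12,\qquad e^{-lw_{min}/144}<\tfrac12,\qquad m<e^{c^2n/512}. \tag{2}$$
In particular $lw_{min}>99$. The next lemma is our only use of randomness.

**Lemma 2** *Let $l_i$ be the number of seeds in $S_i$. With probability at least $1-m^2e^{-n^{2\alpha}/256}-ke^{-lw_{min}/144}$, the following hold for all $i,j$, including $i=j$.*

*(a) If $x\in S_i$ and $y\in S_j$ are distinct, then $\|x-y\|^2=(1\pm\epsilon)T_{ij}$.*

*(b) $l_i\ge2$ and $|S_i|/l_i\ge mw_T+1$.*

*Proof.* (a) Condition on which Gaussian generates each point. Then $x-y=d+sG$, where $d=\mu_i-\mu_j$, $s^2=2$ and $G\sim N(0,\frac1nI_n)$. Note that $T_{ij}=s^2+\|d\|^2$. By the tail bounds with $\gamma=\epsilon/2$, except with probability $4e^{-n\epsilon^2/32}$,
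$$\big|\|x-y\|^2-T_{ij}\big|=\big|s^2(\|G\|^2-1)+2s\langle d,G\rangle\big|\le\tfrac\epsilon2(s^2+2s\|d\|)\le\epsilon T_{ij}.$$
Summed over pairs, the failure probability is at most $2m^2e^{-n^{2\alpha}/128}\le m^2e^{-n^{2\alpha}/256}$, by (2).

(b) The counts $l_i$ and $|S_i|$ are binomial, with means $lw_i$ and $mw_i$. So $\frac34lw_i\le l_i\le\frac54lw_i$ and $|S_i|\ge\frac34mw_i$ for all $i$, except with probability $3ke^{-lw_{min}/48}\le ke^{-lw_{min}/144}$. Since $lw_i>99$ and $m\ge4l^2$, these bounds give $l_i\ge2$ and
$$\frac{|S_i|}{l_i}\ge\frac{3m}{5l}\ge\frac m{2l}+3=mw_T+1.\qquad∎$$

From now on we assume (a) and (b). Since some two seeds share a cluster, $0<2n\sigma_0^2\le2(1+\epsilon)\le3$.

## 5 The first round of EM

Say that an estimate *belongs* to the cluster from which its seed was drawn. Suppose every cluster has at least one estimate. We compare a round of EM with an *ideal* round, in which EM is run on each cluster separately with the estimates belonging to it.

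Explicitly, let $q(x)$ be the total label that $x$ gives to estimates of other clusters. The ideal label is $p_a^*(x)=p_a(x)/(1-q(x))$ if $a$ belongs to the cluster of $x$, and zero otherwise. Let $W_a^*$ and $a^*$ be the results of the M step with these labels.

**Lemma 3** *Consider a round with at most $l$ estimates, at least one per cluster. Suppose that*
$$\|x-b\|^2-\|x-a\|^2\ge\tfrac12c_{ij}^2 \tag{3}$$
*whenever $x\in S_i$, $a$ belongs to $S_i$, and $b$ belongs to $S_j$ with $j\ne i$. Then every estimate $a$ satisfies*
$$|W_a-W_a^*|\le\delta\qquad\text{and}\qquad W_a\|a^+-a^*\|\le\delta.$$

*Proof.* For $x,a,b$ as in (3), the bound $2n\sigma_0^2\le3$ gives
$$p_b(x)\le p_b(x)/p_a(x)\le e^{-c_{ij}^2n/6}. \tag{4}$$
Now fix $a$ belonging to $S_i$. Take any $j$ and any $x\in S_j$, and put $t=\max(c,c_{ij})$. Then
$$|p_a(x)-p_a^*(x)|\le le^{-t^2n/6}\qquad\text{and}\qquad\|x-a^*\|\le2(1+t). \tag{5}$$
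The first bound follows from (4), because the difference is $p_a(x)$ if $j\ne i$, and is $q(x)p_a^*(x)\le q(x)$ if $j=i$. The second follows from Lemma 2(a), because $a^*$ is a convex combination of points of $S_i$.

By (1) and the inequality $ey\le e^y$, we have $2(1+t)\sqrt n\le\frac2{15}t^2n\le e^{t^2n/20}$. By (2), $ml\le e^{t^2n/256}$. As $\frac16-\frac1{20}-\frac1{256}>\frac1{10}$, the product of the two bounds in (5) is at most $\delta/m$, and hence so is the first bound alone. Both claims follow by summing over $x$, since
$$W_a-W_a^*=\sum_x\big(p_a(x)-p_a^*(x)\big),\qquad W_a(a^+-a^*)=\sum_x\big(p_a(x)-p_a^*(x)\big)(x-a^*).\qquad∎$$

Regard a probability distribution $\lambda$ on a cluster as a vector in $\mathbb{R}^S$, with the Euclidean norm. Say that $\lambda$ *represents* a point if that point is within $\delta$ of $\sum_x\lambda(x)x$. Call $\lambda$ *flat* if $\|\lambda\|^2\le c^2/512$.

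**Lemma 4** *After the first round, every cluster has an estimate of mixing weight at least $w_T$. Each such estimate is represented by a flat distribution on its own cluster.*

*Proof.* The seeds are data points, so by Lemma 2(a) the left side of (3) is at least
$$(1-\epsilon)(2+c_{ij}^2)-2(1+\epsilon)=(1-\epsilon)c_{ij}^2-4\epsilon\ge\tfrac12c_{ij}^2.$$
Thus Lemma 3 applies. The values $W_a^*$ of the $l_i$ seeds in $S_i$ sum to $|S_i|$. By Lemma 2(b) one of them is at least $mw_T+1$, and for that seed $W_a\ge mw_T$.

Next take any $a$ with $W_a\ge mw_T=\frac m{2l}+2$. Then $\|a^+-a^*\|\le\delta$, so $\lambda=p_a^*/W_a^*$ represents $a^+$. Also $W_a^*\ge\frac m{2l}\ge\sqrt m\ge512/c^2$. Therefore $\|\lambda\|^2\le\max_x\lambda(x)\le1/W_a^*\le c^2/512$. ∎

## 6 Pruning

We now extend Lemma 2(a) from data points to weighted averages. The result holds for all weights simultaneously, so their dependence on the data is harmless.

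**Lemma 5** *Let $a$ and $b$ be represented by distributions $\lambda$ on $S_i$ and $\nu$ on $S_j$, where possibly $i=j$. Then*
$$\|a-b\|^2=c_{ij}^2+\|\lambda-\nu\|^2\pm3\epsilon T_{ij}.$$
*The error term is at most $c^2/10$ if $i=j$, and at most $c_{ij}^2/5$ otherwise.*

*Proof.* Draw $X,X'$ from $\lambda$ and $Y,Y'$ from $\nu$, all independently. Expanding the squares shows that
$$\|\mathbf EX-\mathbf EY\|^2=\mathbf E\|X-Y\|^2-\tfrac12\mathbf E\|X-X'\|^2-\tfrac12\mathbf E\|Y-Y'\|^2.$$
The event $X=Y$ has probability $\langle\lambda,\nu\rangle$. It can occur only when $i=j$, in which case $T_{ij}=2$. Likewise $X=X'$ and $Y=Y'$ have probabilities $\|\lambda\|^2$ and $\|\nu\|^2$. By Lemma 2(a), the right side is therefore
$$\big(T_{ij}-2\langle\lambda,\nu\rangle\big)-\big(1-\|\lambda\|^2\big)-\big(1-\|\nu\|^2\big)=c_{ij}^2+\|\lambda-\nu\|^2,$$
up to an error of $\epsilon(T_{ij}+2)\le2\epsilon T_{ij}$.

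The distance $\|\mathbf EX-\mathbf EY\|$ is at most $\sqrt{2T_{ij}}$. Passing to $a$ and $b$ changes it by at most $2\delta\le\delta\sqrt{2T_{ij}}$, and so changes its square by at most $6\delta T_{ij}\le\epsilon T_{ij}$. The last assertion is immediate from the definition of $\epsilon$. ∎

**Lemma 6** *Pruning selects exactly one estimate from each cluster.*

*Proof.* Flat distributions satisfy $\|\lambda-\nu\|^2\le\|\lambda\|^2+\|\nu\|^2\le c^2/256$. By Lemmas 4 and 5, two survivors of the same cluster are at squared distance at most $c^2/256+c^2/10<c^2/9$. Survivors of different clusters are at squared distance at least $4c^2/5$. Every cluster has a survivor. So as long as some cluster has not been selected from, the farthest survivor belongs to such a cluster. ∎

## 7 The second round of EM

Let $x\in S_i$, and let $a$ and $b$ be the selected estimates of $S_i$ and $S_j$, with $j\ne i$. They are represented by flat distributions $\lambda$ and $\nu$. The point $x$ is represented by the point mass $e_x$. We have $\|e_x-\lambda\|^2\le1+c^2/512$, and $\|e_x-\nu\|^2\ge1$ because $\nu(x)=0$. Lemma 5 gives
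$$\|x-a\|^2\le1+\tfrac19c^2,\qquad\|x-b\|^2\ge1+\tfrac45c_{ij}^2.$$
So (3) holds, and Lemma 3 applies again.

With one estimate per cluster, the ideal labels are the indicators of the clusters. Hence $a^*=\mathrm{mean}(S_i)$ and $W_a\ge|S_i|-\delta\ge1$. It follows that
$$\|\mu_i^{\langle2\rangle}-\mathrm{mean}(S_i)\|=\|a^+-a^*\|\le\delta.$$
This proves Theorem 1. ∎

## 8 The case of different spherical covariances

Dasgupta and Schulman also describe an extension to unequal variances, and the same method proves it. Write $r_i=\sigma_i\sqrt n$ and $D_{ij}=\|\mu_i-\mu_j\|$. Besides $c$-separation, they assume that $D_{ij}^2\ge|r_i^2-r_j^2|$.

The algorithm changes in two places. Each seed $a$ receives its own variance $\rho_a^2/n$, where $\rho_a^2=\frac12\min_{b\ne a}\|a-b\|^2$, and its estimate uses that variance in both E steps. Pruning measures the distance between estimates by $\|a-b\|/(\rho_a+\rho_b)$.

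**Theorem 7** *In this setting Theorem 1 holds with $\sigma_i$ in place of $\sigma$.*

*Proof.* Keep $\epsilon$ and $\delta$, and set $T_{ij}=r_i^2+r_j^2+D_{ij}^2$. The extra assumption gives
$$2r_i^2\le T_{ij}\le2r_i^2+2D_{ij}^2,\qquad\text{and so}\qquad\epsilon T_{ij}\le D_{ij}^2/15\quad(i\ne j). \tag{6}$$
Lemma 2 holds by the same proof, with $s^2=r_i^2+r_j^2$. Every cluster has two seeds, so (6) shows that $\rho_a^2=(1\pm\epsilon)r_i^2$ when $a$ belongs to $S_i$.

Let representation on $S_i$ now allow an error of $\delta r_i$. The three terms in the proof of Lemma 5 become $T_{ij}-2r_ir_j\langle\lambda,\nu\rangle$, $r_i^2(1-\|\lambda\|^2)$ and $r_j^2(1-\|\nu\|^2)$. Since $r_i+r_j\le\sqrt{2T_{ij}}$, that proof yields
$$\|a-b\|^2=D_{ij}^2+\|r_i\lambda-r_j\nu\|^2\pm3\epsilon T_{ij}. \tag{7}$$

In Lemma 3, replace (3) by the hypothesis that, for some $\theta\in\{0,1\}$,
$$\|x-a\|^2\le r_i^2(1+\theta+\tfrac19c^2),\qquad\|x-b\|^2\ge r_i^2+\theta r_j^2+\tfrac45D_{ij}^2. \tag{8}$$
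Put $u=r_i^2/r_j^2$ and $v=D_{ij}/r_j\ge c$. Using (6) and $u-1\ge\ln u$,
$$\begin{aligned}
\frac2n\ln\frac{p_a(x)}{p_b(x)}&=\ln\frac{\rho_b^2}{\rho_a^2}+\frac{\|x-b\|^2}{\rho_b^2}-\frac{\|x-a\|^2}{\rho_a^2}\\
&\ge-\ln u-3\epsilon+(1-\epsilon)(u+\theta+\tfrac45v^2)-(1+2\epsilon)(1+\theta+\tfrac19c^2)\\
&\ge(u-1-\ln u)+\tfrac45v^2-\tfrac1{15}v^2-7\epsilon-\tfrac18c^2\ \ge\ \tfrac13v^2.
\end{aligned}$$
Thus $p_b(x)\le e^{-v^2n/6}$, which replaces (4). For $a$ belonging to $S_i$ and $x\in S_j$, both bounds in (5) now hold with $t=\max(c,D_{ij}/r_i)$, the second in units of $r_i$ by (6). As before, $|W_a-W_a^*|\le\delta$ and $W_a\|a^+-a^*\|\le\delta r_i$.

In the first round, Lemma 2(a) gives (8) with $\theta=1$, and Lemma 4 follows. By (7), survivors of the same cluster $S_i$ have $\|a-b\|^2\le c^2r_i^2/9$, and survivors of different clusters have $\|a-b\|^2\ge\frac45D_{ij}^2$. The pruning distance is therefore below $c/5$ in the first case and above $c/3$ in the second, so Lemma 6 holds. In the second round, (7) gives (8) with $\theta=0$, and we conclude as in Section 7. ∎

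## 9 Concluding remarks

The Gaussian assumption enters only through Lemma 2. Given the bounds on $m$ and the numerical conditions (1) and (2), two-round EM finds the cluster means of any data set whose distances and seeds satisfy that lemma. The points need not be independent or spherically distributed.

The argument has two limits. It says less about the first round than Lemma 8 of Dasgupta and Schulman, which can locate the intermediate estimates more precisely than the theorem requires. It also needs every pair of points to be at a typical distance. It therefore does not reach separations below order $n^{1/4}$, and it does not settle their question about the weak Gaussian assumption, which allows outliers.
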